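# Rationing Exclusive Control in Boolean Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared propositional control can be reduced to exclusive control by giving each agent her own copy of every atom she shares, and letting a dummy agent without choices compute the transition. We ask how many of these copies are needed if one step may be spread over several public rounds. For pure strategies with perfect recall of actions, one Boolean variable per agent is enough. A single construction, with polynomially many rounds and dummy-owned atoms, preserves ATL\*, One-Goal Strategy Logic (without strategy sharing), and the Nash and strong Nash equilibrium paths for all LTL goals. We also determine the worst-case number of rounds of such simulations. For a fixed number $n\ge2$ of agents who have $m$ atoms each and keep $b=o(m)$ variables, it is $(c+o(1))\,m/b$. Here $c=2$ for ATL\*, $c=n$ for One-Goal Strategy Logic, $c=n+1$ for Nash equilibria and, if $n\ge3$, $c=2n$ for the last two together. If sentences with two goals must be preserved as well, then in the worst case no copy can be spared, whatever the number of rounds.

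## 1 Introduction

In boolean games [9], in their iterated version [8], and in the logic of propositional control [10], an agent acts by setting variables that belong to her alone. Gerbrandy [6] allowed several agents to have a say on the same variable. Belardinelli, Grandi, Herzig, Longin, Lorini, Novaro and Perrussel [4] developed this idea into concurrent game structures with shared propositional control, and reduced these to structures with exclusive control. In their reduction an agent who shares $m$ atoms receives $m$ fresh variables. She casts her votes on them in one round, and a dummy agent then computes the next state.

The fresh variables are what keeps the votes simultaneous. With fewer of them, an agent must spell out her action over several rounds, and the others can react before she has finished. This can change both the abilities of coalitions and the equilibria. It is therefore natural to ask whether the copies are necessary and, if not, what it costs to give them up.

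We show that one variable per agent suffices for ATL\* [1], for One-Goal Strategy Logic SL[1G] [14] without strategy sharing, and for Nash equilibria, all at once. Strategies are pure and have perfect recall of past joint actions. As in [4], the dummy has no choices and formulas are translated by slowing down time. The construction does not depend on the formula or the goals.

We then determine the worst-case number $r$ of rounds that such a simulation needs for each original step. Suppose that $n\ge2$ agents have at most $m$ atoms each and may keep $b$ variables each. Put
$$\ell=\lceil m/b\rceil,\qquad h=\lfloor (m-\log_2(2nm))/b\rfloor .$$
The bounds are as follows, the lower ones for $h\ge1$.

| To be preserved | $r$ is greater than | $r$ is at most |
|---|---|---|
| ATL\* | $2h$ | $2\ell+n$ |
| SL[1G] | $nh$ | $n\ell+n^2$ |
| Nash equilibria, with or without ATL\* | $(n+1)h-n$ | $(n+1)\ell+1$ |
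| SL[1G] and Nash equilibria, $n\ge3$ | $2nh-n$ | $2n\ell+n^3$ |

The restriction to one goal cannot be lifted. If certain existential sentences with two goals must also be preserved, then $b\ge m$ is necessary, so the number of copies in [4] is optimal.

The closest earlier result is the reduction of [4], which is the case $b=m$, $r=1$. Běhounek *et al.* [3] represent finite games with one variable per player, but increase the number of truth values. Bordais, Bouyer and Le Roux [5] pass from two-player concurrent games to turn-based ones when the local game forms are determined. We make no assumption on the game forms, and keep one simultaneous bit per agent. Segal [18] shows that multistage mechanisms reduce the communication needed to Nash-implement certain choice rules. Our resource is instead the size of a single simultaneous move.

Several ingredients are classical. We use jointly controlled lotteries [2], which are related to the modular choice of a dictator in Pauly's representation theorem [17]. Our withdrawal stage is inspired by the objections in Maskin's mechanism [13]. Our scheduling test is matching pennies on a cycle, as in Jordan's game [11]. The first lower bound adapts the adversary argument for pointer jumping [15, 16].

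Section 2 fixes the framework, and Section 3 introduces procedures for playing one step, with examples. Section 4 gives the constructions and Section 5 the lower bounds. Section 6 concludes.

## 2 Formal Framework

### 2.1 Structures and Strategies

We recall the structures of [4]. Throughout, $N=\{1,\dots,n\}$ with $n\ge2$, and $m,b\ge1$.

**Definition 1.** A *concurrent game structure with shared propositional control* (CGS-SPC) is a tuple $\mathcal G=\langle N,\Phi_0,\dots,\Phi_n,S,d,\tau\rangle$, where:

- $\Phi=\Phi_0\cup\dots\cup\Phi_n$ is a finite set of atoms, agent $i$ has a say on $\Phi_i$, and $\Phi_0$ consists of the atoms on which nobody has a say;
- $S=2^\Phi$ is the set of states;
- $d(i,s)\subseteq2^{\Phi_i}$ is the nonempty set of actions enabled for $i$ at $s$;
- $\tau(s,\alpha)\in S$ is the successor of $s$ under the joint action $\alpha$.

Control is *exclusive* (CGS-EPC) if $\Phi_0=\emptyset$, the sets $\Phi_i$ are disjoint, and $\tau(s,\alpha)=\bigcup_i\alpha_i$.

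A *history* from $s$ is a finite sequence of successively enabled joint actions. A *strategy* assigns an enabled action to each history. These are the computation-based strategies of Gutierrez *et al.* [7], who show that the choice of strategy model matters for equilibria. Under exclusive control, observing actions is the same as observing states.

Given LTL goals $\gamma_1,\dots,\gamma_n$, an agent *wins* on the paths that satisfy her goal. A strategy profile is a *Nash equilibrium* if no losing agent can win by deviating alone. It is a *strong Nash equilibrium* if no nonempty set of losing agents has a joint deviation on which they all win.

### 2.2 Logics for Strategies

A *prefix* $\wp=Q_1i_1\dots Q_ni_n$ lists all agents in some order, with $Q_t\in\{\exists,\forall\}$. Its *dual* $\bar\wp$ exchanges the two quantifiers. State and path formulas of SL[1G] are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\wp\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\bigcirc\psi\mid\psi\,\mathcal U\,\psi .$$
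We have $(\mathcal G,s)\models\wp\psi$ iff $Q_1\sigma_{i_1}\dots Q_n\sigma_{i_n}$, the path generated from $s$ by these strategies satisfies $\psi$. The other clauses are standard. This is the logic of [14] with a separate strategy variable for each agent.

ATL\* is the fragment that uses only the prefixes $\langle\!\langle C\rangle\!\rangle=\exists C\,\forall(N\setminus C)$. We call these prefixes and their duals *coalitional*.

### 2.3 Simulations

The next definition keeps the format of the reduction in [4] and makes its two resources explicit.

**Definition 2.** A *$(b,r)$-simulation* of $\mathcal G$ is a CGS-EPC $\mathcal G'$ with agents $N\cup\{*\}$, together with a state $s_\star$ satisfying $s_\star\cap\Phi=s$ for each $s\in S$, such that:

- each agent in $N$ owns at most $b$ atoms;
- the dummy $*$ owns $\Phi$, an atom $\mathit{turn}$, and possibly others, and has exactly one enabled action at every state;
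- on every path from a state $s_\star$, the atom $\mathit{turn}$ is false exactly at the positions divisible by $r+1$.

A step of $\mathcal G$ thus corresponds to a *block* of $r+1$ steps, in the last of which the dummy writes the result. The dummy has only one strategy, so we omit it from prefixes and profiles. The *projection* of a path $\lambda'$ is the sequence $(\lambda'[t(r+1)]\cap\Phi)_{t\ge0}$.

The translation $tr$ fixes atoms, commutes with Boolean connectives and prefixes, and satisfies
$$tr(\bigcirc\psi)=\bigcirc^{r+1}tr(\psi),\qquad tr(\psi\,\mathcal U\,\chi)=(\mathit{turn}\vee tr(\psi))\;\mathcal U\;(\neg\mathit{turn}\wedge tr(\chi)).$$
Unlike [4], we guard the until operator, so that the truth of subformulas inside a block is irrelevant.

**Definition 3.** A simulation *preserves a logic* if, for all its state formulas $\varphi$ and all $s$, we have $(\mathcal G,s)\models\varphi$ iff $(\mathcal G',s_\star)\models tr(\varphi)$. It *preserves Nash equilibria* if, for all LTL goals $\gamma_i$ and all $s$, the equilibrium paths from $s$ are exactly the projections of the equilibrium paths from $s_\star$ for the goals $tr(\gamma_i)$. Preservation of strong Nash equilibria is defined likewise.

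## 3 Procedures and Examples

We first isolate what happens in one block. Let $A=\{0,1\}^m$.

**Definition 4.** A *procedure of width $b$* is a finite rooted tree with the following data. At each inner node, each agent has a nonempty set of at most $2^b$ *messages*, and the children correspond to the message profiles. Each leaf carries an *outcome* in $A^n$. The *length* of the procedure is its height.

In the *direct procedure* $D$ there is one round, each agent sends an element of $A$, and the outcome is the profile sent. Any procedure can be padded with rounds in which nobody has a choice, so we may assume that all its leaves have the same depth.

A strategy in a procedure chooses a message at every inner node. A prefix $\wp$ also defines a game of perfect information between its existential and its universal agents: in every round, the messages are chosen one after another in the order of $\wp$. We say that $\wp$ *forces* $X\subseteq A^n$ from a node if the existential team can ensure an outcome in $X$ in this game. If no node is mentioned, we mean the root.

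**Definition 5.** A procedure is *faithful* for a class of prefixes if each of them forces the same sets in it as in $D$. It is *stable* if:

- **(S1)** for each agent $i$ and $x\in A$, some strategy of $i$ guarantees that the $i$-th coordinate of the outcome is $x$;
- **(S2)** for each strategy profile with outcome $a$, each nonempty $C\subseteq N$ and each $x_C\in A^C$, some joint deviation of $C$ yields the outcome $(x_C,a_{-C})$.

Exactly one of "$\wp$ forces $X$" and "$\bar\wp$ forces $A^n\setminus X$" holds. Hence, to prove faithfulness for a class closed under duals, it suffices to show that every set forced in $D$ is still forced.

**Example 1 (roll call).** In the CGS-SPC $\mathcal R_{n,m}$, all agents share the issues $p_1,\dots,p_m$, and all actions are enabled. The transition function decides each issue by majority, and records the vote of $i$ on $p_j$ in an atom $v_{ij}\in\Phi_0$. One step of $\mathcal R_{n,m}$ is a play of $D$ whose outcome is written into the next state.

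**Example 2 (one issue at a time).** Let $n=m=2$ and $b=1$, and let both agents vote on $p_1$ and then on $p_2$. Agent 2 can ensure that her second vote equals the first vote of agent 1. She cannot do so in $D$, so this procedure is not faithful even for coalitional prefixes.

We shall use two subroutines. An agent *announces* an element of $A$ by sending it in $\ell$ rounds. A string is *drawn* up to $b$ bits at a time: all agents send that many bits, and the result is their bitwise sum modulo 2. No randomness is involved. An agent who knows the other messages in each round decides the result of a draw. This applies to the last agent of a prefix, and to any agent who deviates against fixed strategies.

**Example 3 (drawing who goes first).** In the procedure $P_1$, a set $J\subseteq N$ is drawn. The members of $J$ announce their coordinates in parallel, and then the other agents do. The length is at most $2\ell+n$.

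This procedure is faithful for coalitional prefixes. Under $\exists C\,\forall(N\setminus C)$, the members of $C$ announce what they would send in $D$. Under $\forall(N\setminus C)\,\exists C$ with $C\ne\emptyset$, they make $J=N\setminus C$ and reply as in $D$.

However, $P_1$ creates equilibria. Let $n=2$ and $m=1$, let agent 1 want the outcome $(1,0)$, and let agent 2 always win. Suppose that agent 2 announces 0 only if $J=\{1\}$ and agent 1 has announced 0. Then $(0,0)$ is sustained as an equilibrium outcome, which it is not in $D$.

## 4 Rationing Exclusive Control

### 4.1 From Procedures to Structures

Let $\mathcal G$ be a CGS-SPC with $|\Phi_i|\le m$ for all $i\in N$. For each $i$ and $s$, fix a surjection $\mathrm{dec}_{i,s}:A\to d(i,s)$, and write $\mathrm{dec}_s$ for their product.

A procedure $P$ of width $b$ and length $r$ gives a $(b,r)$-simulation $\mathcal G[P]$ as follows. Each agent in $N$ owns $b$ atoms, whose valuations encode her messages. The dummy owns $\Phi$, $\mathit{turn}$, a round counter, and $nbr$ atoms for a transcript. In $s_\star$ all new atoms are false.

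- In each of the first $r$ steps of a block, the enabled actions of an agent are her messages at the current node of $P$. The dummy keeps $\Phi$ unchanged, sets $\mathit{turn}$, advances the counter, and copies the messages of the previous round, if any, into the transcript.
- In the last step, the agents in $N$ must play $\emptyset$. The dummy sets $\Phi$ to $\tau(s,\mathrm{dec}_s(a))$, where $a$ is the outcome of the leaf reached, and clears its other atoms.

At states that are unreachable from the states $s_\star$, only $\emptyset$ is enabled. The reachable states correspond to the pairs consisting of a state of $\mathcal G$ and a node of $P$.

The next lemma is a form of the behavioural property of SL[1G] [14]. We include its short proof.

**Lemma 1.** *In any CGS-SPC, $\wp\psi$ holds at $s$ iff the existential team can ensure $\psi$ from $s$ when, at every step, actions are chosen one after another in the order of $\wp$.*

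*Proof.* Let $\theta$ be a winning strategy of the existential team. For an existential agent $j$, given strategies $\sigma_i$ of the agents before her, define $\sigma_j(\eta)$ as the move of $\theta$ at history $\eta$ after the moves $\sigma_i(\eta)$. Every resulting play follows $\theta$, so $\wp\psi$ holds.

If there is no such $\theta$, then the universal team wins, since turn-based games with Borel winning conditions are determined [12]. The same argument then gives $\bar\wp\neg\psi$, which is the negation of $\wp\psi$. ∎

**Lemma 2.**

1. *If $P$ is faithful for all prefixes, then $\mathcal G[P]$ preserves SL[1G].*
2. *If $P$ is faithful for coalitional prefixes, then $\mathcal G[P]$ preserves ATL\*. It does so also under the memoryless semantics of [4].*
3. *If $P$ is stable, then $\mathcal G[P]$ preserves Nash and strong Nash equilibria.*

*Proof.* For (1) and (2) we use induction on formulas. The claim for a path formula $\psi$ is that a path from a state $s_\star$ satisfies $tr(\psi)$ iff its projection satisfies $\psi$. Only the case $\wp\psi$ needs an argument.

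Suppose that $\wp\psi$ holds at $s$, and let $\theta$ be a winning team strategy given by Lemma 1. At the start of a block, let $\eta$ be the history of decoded outcomes so far. Let $X$ be the set of outcomes whose decoding is consistent with $\theta$ at $\eta$. The decodings are onto, so $\wp$ forces $X$ in $D$, and hence in $P$. By forcing this set in every block, the team ensures that the decoded play follows $\theta$. Thus $\wp\,tr(\psi)$ holds at $s_\star$. If $\wp\psi$ fails at $s$, apply the same argument to $\bar\wp\neg\psi$.

In the memoryless semantics, a coalition chooses its actions as a function of the state, and all compatible paths are considered. In $\mathcal G[P]$, such a choice amounts to one joint strategy in $P$ for each $s$. Let $X_s$ be the set of outcomes that this joint strategy allows. The projected paths are exactly those that always move from $s$ into $\tau(s,\mathrm{dec}_s(X_s))$. The same description applies to $\mathcal G$, with $D$ in place of $P$. By faithfulness, a joint strategy in either procedure can be replaced by one in the other that allows only outcomes in $X_s$. This gives both directions of the induction step.

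For (3), fix an initial state. Let $\mathit{Out}_C(\sigma)$ be the set of paths generated by profiles that agree with $\sigma$ outside $C$, taking projections in the case of $\mathcal G[P]$. It suffices to find, for each profile $\sigma$ in either structure, a profile $\hat\sigma$ in the other with
$$\mathit{Out}_C(\hat\sigma)\subseteq\mathit{Out}_C(\sigma)\quad\text{for all }C\subseteq N.$$
Indeed, the case $C=\emptyset$ says that the two profiles generate the same path, and the other cases say that $\hat\sigma$ offers no new deviations.

Let $\sigma$ be a profile in $\mathcal G$. In a block with decoded history $\eta$, let agent $i$ use (S1) to guarantee a code of $\sigma_i(\eta)$. The inclusions follow.

Conversely, let $\sigma$ be a profile in $\mathcal G[P]$. We inductively associate with each history $\eta$ of $\mathcal G$ a sequence $\eta'$ of complete blocks that decodes to $\eta$, starting with the empty history. After $\eta'$, the profile $\sigma$ induces a profile $\pi$ in $P$, say with outcome $a$. Define $\hat\sigma(\eta)$ as the decoding of $a$. For an enabled joint action $\alpha$, let $J=\{i:\alpha_i\ne\hat\sigma_i(\eta)\}$, and choose codes $x_J$ of $\alpha_J$. To obtain $(\eta\alpha)'$, extend $\eta'$ by the branch that (S2) gives for $\pi$ and $x_J$, or by the branch of $\pi$ if $J=\emptyset$.

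If the agents outside $C$ follow $\hat\sigma$ along a play, then $J\subseteq C$ at every step. They therefore follow $\sigma$ along the associated play of $\mathcal G[P]$, which proves the inclusion. ∎

### 4.2 Three Further Procedures

Under an arbitrary prefix, each existential agent needs to announce after all the agents who precede her. The procedure does not know the prefix, and any agent may pretend to come late in it. Such pretences can be tested with single bits.

**The procedure $P_2$.** Start with the complete directed graph $E$ on $N$, without loops. An edge $(i,j)$ entitles $j$ to wait for $i$.

1. *Scheduling.* While $E$ has a cycle, select a simple cycle $i_1\to\dots\to i_q\to i_1$ by a fixed rule. In one round, each agent $i$ on it sends a bit $z_i$. For $t<q$, the edge $(i_t,i_{t+1})$ *passes* if $z_{i_{t+1}}=z_{i_t}$. The edge $(i_q,i_1)$ passes if $z_{i_1}\ne z_{i_q}$. Delete the edges of the cycle that do not pass.
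2. *Announcing.* The agents announce their coordinates one at a time, in a topological order of $E$.

**Lemma 3.** *$P_2$ is faithful for all prefixes and has length at most $n\ell+n(n-1)$.*

*Proof.* The edges of a cycle cannot all pass. Hence each scheduling round deletes an edge, which gives the bound on the length.

Suppose that $\wp$ forces $X$ in $D$, and write $i\prec j$ if $i$ precedes $j$ in $\wp$. There are functions $g_j$ such that $a\in X$ whenever
$$a_j=g_j\big((a_i)_{i\prec j}\big)\quad\text{for all existential }j.\tag{1}$$
An agent has only one incoming edge on a simple cycle. If $j$ is existential and this edge is $(i,j)$ with $i\prec j$, then she sees $z_i$ and makes the edge pass. In this way the team ensures that, after scheduling,
$$(i,j)\in E\quad\text{whenever $j$ is existential and }i\prec j.\tag{2}$$
Each existential $j$ therefore announces after all $i\prec j$, and can satisfy (1). ∎

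The false equilibrium in Example 3 arose because a deviator could be punished within the block. To prevent this, we let agents withdraw their announcements.

**The procedure $P_3$.** All agents announce in parallel. In one further round, each says whether she withdraws. The coordinates of those who withdraw are then replaced by drawn strings.

**Lemma 4.** *$P_3$ is stable, is faithful for coalitional prefixes, and has length at most $(n+1)\ell+1$.*

*Proof.* The length is clear. For (S1), an agent announces $x$ and does not withdraw. This also handles the prefixes $\exists C\,\forall(N\setminus C)$.

Under $\forall(N\setminus C)\,\exists C$ with $C\neq\emptyset$, the members of $C$ withdraw and decide the draws. They restore the announced values outside $C$, and set their own coordinates to their reply in $D$ to those values.

For (S2), let $W$ be the set of agents who withdraw under the given profile. The members of $C$ follow the profile during the announcements, and then all withdraw. Withdrawals are simultaneous, so exactly the agents in $W\cup C$ withdraw. The other coordinates keep their values in $a$, and $C$ decides the draws so as to obtain $(x_C,a_{-C})$. ∎

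We cannot simply append this stage to $P_2$, since an agent could then withdraw an announcement to which another has already replied. We therefore allow the latter to block the withdrawal.

**The procedure $P_4$.** Run $P_2$, obtaining an acyclic graph $E$ and announced values. Set $W=\emptyset$, and repeat the following *sweep* until one sweep leaves $W$ unchanged.

1. For each $(i,j)\in E$ there is a round in which $i$ and $j$ send one bit each. If the bits agree, then $i$ is *blocked* for this sweep.
2. In one more round, each agent says whether she asks to withdraw. All unblocked agents who ask are added to $W$.

Finally, replace the coordinates in $W$ by drawn strings.

**Lemma 5.** *$P_4$ is stable, is faithful for all prefixes, and has length at most $2n\ell+n^3$.*

*Proof.* There are at most $n+1$ sweeps, and $|E|\le\binom n2$. The length is therefore at most
$$2n\ell+n(n-1)+(n+1)\left(\tbinom n2+1\right)\le2n\ell+n^3 .$$

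For faithfulness, the existential team plays $P_2$ as in Lemma 3, and its members never ask to withdraw. In every sweep, each existential $j$ blocks each $i\prec j$ by copying her bit, which is possible by (2). Hence $W$ contains only universal agents who precede no existential agent. Their coordinates do not occur in (1), so the final outcome satisfies (1).

For (S1), an agent announces $x$ and never asks to withdraw.

For (S2), let $\pi$ be a profile with outcome $a$, and let $W_\pi$ be the final value of $W$ on its branch. The members of $C$ follow $\pi$ until the last sweep of that branch begins. At this point $W=W_\pi$ already. In this sweep, for each edge $(i,j)$ with $i\in C$, agent $i$ sends the bit opposite to that of $j$. That bit is prescribed by $\pi$ if $j\notin C$, and we take it to be 0 otherwise. All members of $C$ then ask to withdraw.

From then on $W\supseteq W_\pi\cup C$, whatever happens in later sweeps. The coordinates outside the final $W$ keep their announced values, which are their values in $a$. The coalition decides the draws and obtains $(x_C,a_{-C})$. ∎

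Combining Lemma 2 with Example 3 and Lemmas 3–5 gives the upper bounds.

**Theorem 6.** *Every CGS-SPC with $n$ agents and at most $m$ atoms per agent has a $(b,r)$-simulation that preserves:*

1. *ATL\*, with $r=2\ell+n$;*
2. *SL[1G], with $r=n\ell+n^2$;*
3. *ATL\*, Nash equilibria and strong Nash equilibria, with $r=(n+1)\ell+1$;*
4. *SL[1G], Nash equilibria and strong Nash equilibria, with $r=2n\ell+n^3$.*

*All four simulations also preserve memoryless ATL\*.*

**Corollary 7.** *Every such structure has a simulation with one variable for each agent in $N$ and $2nm+n^3$ rounds that preserves ATL\*, SL[1G], Nash equilibria and strong Nash equilibria.*

The simulation has $O(nbr)$ new atoms. Its enabled actions can be computed in polynomial time from a reachable state, given access to $\tau$ and the decodings. We make no such claim for an explicit table of all its states.

## 5 Round Complexity of Simulations

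All our lower bounds are witnessed by the roll call. Fix any $(b,r)$-simulation of $\mathcal R_{n,m}$, and unfold its first $r$ steps from a state $s_\star$. Label each leaf with the values that the dummy's unique action there gives to the atoms $v_{ij}$. This yields a procedure $P$ of width $b$ with all leaves at depth $r$.

Every $X\subseteq A^n$ is defined by a propositional formula $\chi_X$ over the $v_{ij}$. A path from $s_\star$ satisfies $tr(\bigcirc\chi_X)$ iff its outcome in $P$ lies in $X$. We draw two consequences.

- If the simulation preserves ATL\* or SL[1G], then by Lemma 1 the procedure $P$ is faithful for coalitional prefixes or for all prefixes, respectively.
- If it preserves Nash equilibria, then $P$ and $D$ have the same equilibrium outcomes for all winning sets $X_1,\dots,X_n\subseteq A^n$. In this case we call $P$ *Nash-exact*.

Fix a *default* message for every agent at every inner node. Write $K=2^m$ and $k=2^b$. In Sections 5.1 and 5.2 we assume $h\ge1$, and we use
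$$K/(2k^h)\ge nm,\qquad k^h<K.\tag{3}$$

### 5.1 Chains of Replies

Fix an element $a_0\in A$. A *rule* for agent $j$ chooses her message from the current node and, if $j>1$, the message of agent $j-1$ at that node.

We say that $P$ *has $q$-chains* if, for every $j\le q$ and $f:A\to A$, there is a rule $\theta_j^f$ with the following property. Every branch on which $j$ follows $\theta_j^f$, and the agents above $q$ send defaults, has an outcome with $a_j=f(a_{j-1})$.

If $P$ is faithful for coalitional prefixes, then it has 2-chains. To see this, use $\exists1\,\forall(N\setminus\{1\})$ for agent 1, and $\forall(N\setminus\{2\})\,\exists2$ for agent 2, substituting the defaults of the agents above 2. If $P$ is faithful for all prefixes, then it has $n$-chains: for $j>1$, use a prefix that starts with $\forall(j-1)\,\exists j$ and is universal afterwards.

**Lemma 8.** *Suppose that $P$ has $q$-chains, where $q\le n$. Then $r>qh$. Moreover, there are functions $f_1,\dots,f_q,f_q'$ and a node at depth $qh$ such that:*

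1. *the path to this node follows $\theta_1^{f_1},\dots,\theta_q^{f_q}$, and also $\theta_q^{f'_q}$;*
2. *with $a_j=f_j(a_{j-1})$ for $1\le j\le q$, we have $f'_q(a_{q-1})\ne a_q$.*

*Proof.* We walk down the tree, keeping for each $j\le q$ a family $F_j$ of functions whose rules agree with the path so far. Initially $F_1$ consists of the $K$ constant functions, and $F_j=A^A$ for $j>1$.

In each round, the agents above $q$ send defaults. For $j=1,\dots,q$ in turn, we choose a message prescribed by the largest number of members of $F_j$, and discard the members that prescribe another one. Each family shrinks by a factor of at most $k$ per round.

The walk has $q$ stages of $h$ rounds. At the start of stage $j$ we require that:

- $F_1,\dots,F_{j-1}$ are singletons, which determine $a_1,\dots,a_{j-1}$;
- $F_j$ has at least $K/2$ members, with pairwise different values at $a_{j-1}$;
- the later families have shrunk only through the choice of messages.

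This holds for $j=1$. By (3), we have $|F_j|\ge nm\ge2$ throughout stage $j$, including at its end. Thus the current node is never a leaf, since its outcome would need two different $j$-th coordinates.

At the end of stage $j<q$, the set $Y=\{f(a_{j-1}):f\in F_j\}$ has at least $nm$ elements, and
$$|F_{j+1}|\ge K^Kk^{-jh}\ge K^K2^{-nm}.$$
If the members of $F_{j+1}$ took fewer than $K/2$ values at every $y\in Y$, we would have $|F_{j+1}|<K^K2^{-|Y|}$, a contradiction. So they take at least $K/2$ values at some $y\in Y$. Keep only the member of $F_j$ with value $y$ at $a_{j-1}$, and keep one member of $F_{j+1}$ for each value at $y$. This establishes the requirements for stage $j+1$.

At the end of stage $q$, take two members $f_q,f'_q$ of $F_q$. The node reached has depth $qh$ and is not a leaf. ∎

### 5.2 Chains of Deviations

Let $\rho$ be a branch. An *$i$-exit of $\rho$ in round $t$* is a node reached by following $\rho$ for $t-1$ rounds and then changing only the message of $i$ in round $t$. Agent $i$ *reaches* an outcome $c$ from a node if $\forall(N\setminus\{i\})\,\exists i$ forces $\{c\}$ from it.

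**Lemma 9.** *Let $P$ be Nash-exact, let $\rho$ be any branch with outcome $a$, and let $x\ne a_i$. Then $i$ reaches $(x,a_{-i})$ from some $i$-exit of $\rho$.*

*Proof.* Otherwise, from each $i$-exit the other agents have a joint strategy that avoids $(x,a_{-i})$. The subtrees at these exits are disjoint. So there is a profile that follows $\rho$ and uses these strategies after the exits. It is an equilibrium for the winning sets $X_i=\{(x,a_{-i})\}$ and $X_j=A^n$ for $j\ne i$. But its outcome $a$ is not an equilibrium outcome in $D$. ∎

Call a branch with outcome $a$ *$t$-closed for $i$* if its exits in rounds $1,\dots,t$ satisfy the following:

- **(C1)** from no such $i$-exit does $i$ reach an outcome $c$ with $c_{-i}=a_{-i}$;
- **(C2)** for $j\ne i$, every outcome $c$ that $j$ reaches from such a $j$-exit has $c_i=a_i$.

**Lemma 10.** *If $P$ is Nash-exact and has a branch that is $t$-closed for some agent, then $r>t+nh-n$.*

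*Proof.* After renaming the agents, let $\rho$ be $t$-closed for agent 1, with outcome $a$. Put $L=r-t$. By Lemma 9 and (C1), we have $L\ge1$.

Take any $x\in A^n$ with $x_j\ne a_j$ for all $j$. We construct branches $\rho_0=\rho,\rho_1,\dots,\rho_n$, where $\rho_j$ has outcome $(x_1,\dots,x_j,a_{j+1},\dots,a_n)$. By Lemma 9, agent $j$ reaches this outcome from a $j$-exit of $\rho_{j-1}$, say in round $t_j$. The branch $\rho_j$ takes that exit. After it, all other agents send defaults, and $j$ plays so as to reach the outcome.

All $t_j$ exceed $t$. For $j=1$ this is (C1). For $j>1$, the branch $\rho_{j-1}$ agrees with $\rho$ in the first $t$ rounds by induction, and (C2) applies because $x_1\ne a_1$.

We now count the possible branches $\rho_n$. With each round $w>t$ of $\rho_j$ we associate a *base* and a set $M_w$ of agents, such that the agents outside $M_w$ send their base messages. The base is either the profile of $\rho$ in round $w$ or the default profile at the current node. For $\rho_0$, all bases are of the first kind and all $M_w$ are empty. In passing from $\rho_{j-1}$ to $\rho_j$:

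- the rounds before $t_j$ are unchanged;
- agent $j$ is added to $M_{t_j}$;
- each later round receives the default base and $M_w=\{j\}$.

The kinds of bases and the sets $M_w$ depend only on $t_1,\dots,t_j$. The sum $\sum_{w>t}\max(|M_w|,1)$ equals $L$ for $\rho_1$, and grows by at most one at each later step. Hence $\rho_n$ is determined by $(t_1,\dots,t_n)$ and at most $L+n-1$ messages. It determines $x$, so
$$(K/2)^n\le(K-1)^n\le L^n\,k^{L+n-1}.$$
If $L\le nm$, then (3) gives $k^{L+n-1}\ge(K/(2nm))^n\ge k^{nh}$, and so $L>nh-n$. If $L>nm$, the same conclusion follows from $h\le m$. ∎

**Theorem 11.** *Let $h\ge1$, and consider a $(b,r)$-simulation of $\mathcal R_{n,m}$.*

1. *If it preserves ATL\*, then $r>2h$.*
2. *If it preserves SL[1G], then $r>nh$.*
3. *If it preserves Nash equilibria, then $r>(n+1)h-n$.*
4. *If $n\ge3$ and it preserves both SL[1G] and Nash equilibria, then $r>2nh-n$.*

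*Proof.* Items (1) and (2) follow from Lemma 8.

For (3), fix $a\in A^n$ and consider the winning sets $X_j=\{c:c_{-j}\ne a_{-j}\}$. In $D$, the profile $a$ is an equilibrium in which everybody loses. So $P$ has an equilibrium with outcome $a$. Let $\rho^a$ be its branch. As no agent can win by deviating,
$$\text{if $j$ reaches $c$ from a $j$-exit of $\rho^a$, then }c_{-j}=a_{-j}.\tag{4}$$

There are $K^n$ distinct branches $\rho^a$, and at most $k^{nh}<K^n$ nodes at any depth up to $h$. Hence $r>h$, and two branches $\rho^a,\rho^{a'}$ with $a\ne a'$ agree in the first $h$ rounds. Since $n\ge2$, there is an agent $i$ with $a_{-i}\ne a'_{-i}$. The two branches have the same $i$-exits in these rounds, so by (4) agent $i$ reaches no outcome from them. This gives (C1) for $\rho^a$, and (4) gives (C2). Thus $\rho^a$ is $h$-closed for $i$, and Lemma 10 applies.

For item (4), apply Lemma 8 with $q=n$. Let $\rho$ be the branch generated by the rules $\theta_1^{f_1},\dots,\theta_n^{f_n}$. Its outcome is $a=(a_1,\dots,a_n)$, and its first $nh$ rounds also follow $\theta_n^{f'_n}$. We show that $\rho$ is $nh$-closed for agent 1.

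For (C2), let $j\neq1$. The path to a $j$-exit follows $\theta_1^{f_1}$. Agent 1 can continue to follow this rule without seeing any current message. So every outcome that $j$ reaches from the exit has first coordinate $a_1$.

For (C1), consider a 1-exit in the first $nh$ rounds. Since $n\ge3$, it changes neither the message of $n-1$ nor that of $n$. The path to it therefore follows $\theta_n^{f'_n}$. Suppose that agent 1 reaches $c$ from this exit. Let agents $2,\dots,n-1$ send defaults, let $n$ continue to follow $\theta_n^{f'_n}$, and let agent 1 reply so as to reach $c$. Then $c_n=f'_n(c_{n-1})$. As $f'_n(a_{n-1})\ne a_n$, we get $c_{-1}\ne a_{-1}$.

Lemma 10 now gives $r>2nh-n$. ∎

Theorems 6 and 11 agree to first order.

**Corollary 12.** *Fix $n\ge2$, and let $m\to\infty$ with $1\le b=o(m)$. The least $r$ for which every CGS-SPC with $n$ agents and at most $m$ atoms per agent has a $(b,r)$-simulation with the required property is $(c+o(1))\,m/b$, where:*

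- *$c=2$ for preserving ATL\*;*
- *$c=n$ for preserving SL[1G];*
- *$c=n+1$ for preserving Nash equilibria, with or without ATL\*;*
- *$c=2n$ for preserving SL[1G] and Nash equilibria, if $n\ge3$.*

For $n=2$ every prefix is coalitional, so the last constant is 3.

### 5.3 Two Goals

Strategy Logic can also test one strategy against two behaviours of the other agents. For an agent $i$ and an atom $p$, consider the sentence
$$\delta_{i,p}:\qquad\exists\sigma_i\,\exists\sigma_{-i}\,\exists\sigma'_{-i}\ \big[(\sigma_i,\sigma_{-i})\models\bigcirc p\ \wedge\ (\sigma_i,\sigma'_{-i})\models\bigcirc\neg p\big].$$
It says that $i$ can leave the next value of $p$ to the others. We translate it by applying $tr$ to both goals. The reduction of [4] preserves these sentences, since the actions in its first round are copies of the original ones.

**Theorem 13.** *If a $(b,r)$-simulation of $\mathcal R_{n,m}$ preserves ATL\* and all sentences $\delta_{i,p}$, then $b\ge m$, whatever the value of $r$.*

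*Proof.* The sentences $\delta_{i,v_{ij}}$ are false in $\mathcal R_{n,m}$. Hence any two branches of $P$ that are compatible with one strategy of $i$ have outcomes with the same $i$-th coordinate. Since ATL\* is preserved, every element of $A^n$ is an outcome of $P$.

Let $u$ be the first node with more than one child. All branches pass through $u$. Some agent $j$ has at least two messages there. Choose $i\ne j$.

Consider two branches on which $i$ sends the same message at $u$. If they pass through different children of $u$, then one strategy of $i$ is compatible with both, and their $i$-th coordinates agree. If they pass through the same child, compare each with a third branch on which only $j$ changes her message at $u$. Again their $i$-th coordinates agree.

Thus the message of $i$ at $u$ determines her coordinate. That coordinate takes $2^m$ values, so $2^b\ge2^m$. ∎

## 6 Conclusion

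We have measured how much exclusive control is needed to simulate shared control, for pure strategies and with a dummy agent that has no choices. One variable per agent preserves coalition abilities, arbitrary quantifier orders over a single goal, and Nash equilibria. These requirements differ in their cost in time, which we determined to first order for a fixed number of agents. Two goals already make all the copies necessary in the worst case.

Three questions remain open. First, our procedures rely on an agent's ability to anticipate pure strategies, and we do not know how many variables are needed to preserve mixed equilibria. Second, we do not require rational play inside a block after a deviation, so subgame-perfect equilibria need a separate analysis. Third, our lower bounds use a roll call, in which the next state records every vote. For a particular aggregation rule that forgets the votes, such as issue-by-issue majority, the optimal number of rounds may be smaller.

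## References

[1] R. Alur, T. A. Henzinger and O. Kupferman. Alternating-time temporal logic. *Journal of the ACM* 49(5), 2002.

[2] R. J. Aumann and M. Maschler, with R. E. Stearns. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[3] L. Běhounek, P. Cintula, C. Fermüller and T. Kroupa. Representing strategic games and their equilibria in many-valued logics. arXiv:1601.00408, 2016.

[4] F. Belardinelli, U. Grandi, A. Herzig, D. Longin, E. Lorini, A. Novaro and L. Perrussel. Relaxing exclusive control in Boolean games. *TARK*, 2017. arXiv:1707.08736.

[5] B. Bordais, P. Bouyer and S. Le Roux. From local to global determinacy in concurrent graph games. arXiv:2107.04081, 2021.

[6] J. Gerbrandy. Logics of propositional control. *AAMAS*, 2006.

[7] J. Gutierrez, P. Harrenstein, G. Perelli and M. Wooldridge. Nash equilibrium and bisimulation invariance. *Logical Methods in Computer Science* 15(3), 2019. arXiv:1808.09213.

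[8] J. Gutierrez, P. Harrenstein and M. Wooldridge. Iterated Boolean games. *Information and Computation* 242, 2015.

[9] P. Harrenstein, W. van der Hoek, J.-J. Meyer and C. Witteveen. Boolean games. *TARK*, 2001.

[10] W. van der Hoek and M. Wooldridge. On the logic of cooperation and propositional control. *Artificial Intelligence* 164, 2005.

[11] J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior* 5(3), 1993.

[12] D. A. Martin. Borel determinacy. *Annals of Mathematics* 102(2), 1975.

[13] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66(1), 1999.

[14] F. Mogavero, A. Murano, G. Perelli and M. Y. Vardi. Reasoning about strategies: on the model-checking problem. *ACM Transactions on Computational Logic* 15(4), 2014. arXiv:1112.6275.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22(1), 1993.

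[16] C. H. Papadimitriou and M. Sipser. Communication complexity. *Journal of Computer and System Sciences* 28(2), 1984.

[17] M. Pauly. A modal logic for coalitional power in games. *Journal of Logic and Computation* 12(1), 2002.

[18] I. R. Segal. Nash implementation with little communication. *Theoretical Economics* 5, 51–71, 2010.
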